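# The Learning Curve Against a Random Automaton

Claude

*Autonomous unpublished manuscript*

Running head: Learning against a random automaton.

## Abstract

An agent plays a *repeated game* against an unknown finite automaton with $n$ states. It has no teacher and cannot restart the game. Learning to play well takes exponentially many stages in the worst case. This work determines the average case, in which the automaton is uniformly random. First, we show that there is a threshold at $n^{16/25}$ stages. In a game of length $n^\alpha$ with $\alpha<16/25$, no agent does asymptotically better than a constant action. For $\alpha>16/25$, an efficient agent plays an almost optimal discounted response at almost every stage, although it visits a vanishing fraction of the states. Second, we determine the learning curve above the threshold, for a class of games that includes the Prisoner's dilemma. The best attainable average reward is $v^*-(\beta+o(1))/(s(\alpha)\ln n)^2$, where $v^*$ and $\beta$ are explicit constants of the game and
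$$s(\alpha)=\min\left\{\frac{25\alpha-16}{7},\ \frac{16\alpha-10}{5},\ 2\alpha-1\right\}.$$

## 1 Introduction

An agent that adapts to another agent pays for every stage it spends on learning. A basic question about adaptive agents is therefore how much interaction they need before they can play well.

Carmel and Markovitch [1998] proposed to reduce this amount by learning a finite-automaton model of the opponent and responding optimally to the model. Their main evidence consists of learning curves measured against randomly generated automata. They contrast these average-case measurements with the exponential worst-case bound of Fortnow and Whang [1994]. This leaves open what the best possible learning curve in their experiment is, and how much of the opponent has to be modeled to attain it.

The earlier theory gives polynomial upper bounds. Rivest and Schapire [1993] infer an automaton without resets, with the help of a teacher. The teacher can be removed when the cover time is small [Ron and Rubinfeld, 1995], and this leads to efficient play in repeated games [Freund *et al.*, 1995]. Typical automata have been shown to be learnable under several kinds of access [Trakhtenbrot and Barzdin, 1973, Freund *et al.*, 1993, Angluin and Chen, 2015, Cheng, 2026]. We know of no earlier sublinear bound for playing against a random automaton, and of no matching lower bound.

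In this work we find the optimal learning curve for games of length $T=n^\alpha$, $\alpha<1$. The reason for its shape is as follows. During $T$ stages, an unexplored transition leads to a previously visited state about $T^2/n$ times. Each such event gives the agent one opportunity to try an alternative to an earlier action. These opportunities are few, so they matter only if they are concentrated on a short cycle that the agent then repeats. We determine the length $n^{\lambda(\alpha)}$ of the shortest cycle that an agent can find. Learning begins when $T^2/n$ exceeds this length, and the ratio of the two quantities determines the quality of play.

In Section 2, we define the setting and state the results. In Section 3, we prove that shorter cycles cannot be found. Section 4 estimates the rewards available in unexplored territory, and Section 5 derives the limits on all agents. In Section 6, we construct an agent that reaches these limits. Section 7 concludes.

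## 2 A framework for learning against a random opponent

The stage game is fixed. The agent has a set $A$ of $k\ge2$ moves, and the opponent has a set $O$ of $b\ge2$ moves. The agent's reward is given by $u:A\times O\to[0,1]$.

**Definition 1** *A* random opponent *is a Moore machine $M=(Q,A,q_0,\delta,O,F)$ with $|Q|=n$, in which all values $\delta(q,a)\in Q$ and $F(q)\in O$ are independent and uniform.*

At stage $t$ the agent plays $a_t$, observes $F(q_t)$, and receives $u_t=u(a_t,F(q_t))$. The opponent then moves to $q_{t+1}=\delta(q_t,a_t)$. We write $qx$ for the state reached from $q$ by a word $x\in A^*$. The agent may randomize, and it knows $n$ and $T$. It does not observe states.

Fix a discount factor $0\le\gamma<1$. Let $V(q)$ be the best-response value against $M$ from state $q$, that is, the maximum of $(1-\gamma)\sum_j\gamma^ju_j$.

**Definition 2** *The* average reward *and the* average loss *of the agent are*
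$$U_T=\frac1T\sum_{t<T}u_t,\qquad \mathrm{Loss}_T=\frac1T\sum_{t<T}\Big(V(q_t)-(1-\gamma)\sum_{j\ge0}\gamma^ju_{t+j}\Big).$$

Every term of the loss is nonnegative. A small loss therefore means that the agent's continuation play is almost a best response at almost every stage.

Near a given state, $M$ resembles *the tree*: the infinite machine with state set $A^*$ and independent uniform outputs. Let $v_\gamma$ be the expected best-response value at the root of the tree. Let $v_0=\max_a\frac1b\sum_ou(a,o)$ be the value there of the best constant action. We write *whp* for "with probability tending to 1 as $n\to\infty$".

**Theorem 1** *Let $T=\lfloor n^\alpha\rfloor$.*

*(a) If $0<\alpha<16/25$, then for every agent, whp, $U_T\le v_0+o(1)$ and $\mathrm{Loss}_T\ge v_\gamma-v_0-o(1)$.*

*(b) If $16/25<\alpha<1$, then there is a polynomial-time agent for which, whp, $\mathrm{Loss}_T=o(1)$.*

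For example, take Penny-matching with $\gamma=0$. No agent wins more than a fraction $1/2+o(1)$ of the first $n^{0.639}$ stages. An efficient agent wins a fraction $1-o(1)$ of the first $n^{0.641}$.

For the second result, assume that fewer than $b$ entries of $u$ attain its maximum. A unique maximal entry is enough. Put
$$\psi(\theta)=\ln\Big(\frac1b\sum_{a,o}e^{\theta u(a,o)}\Big).$$
The ratio $\psi(\theta)/\theta$ tends to infinity as $\theta\downarrow0$, and approaches $\max u$ from below as $\theta\to\infty$. From now on, $\theta>0$ denotes its minimizer. Define
$$v^*=\frac{\psi(\theta)}{\theta}=\psi'(\theta),\qquad \sigma^2=\psi''(\theta)>0,\qquad \beta=\frac{\pi^2\theta\sigma^2}{2}.$$
Jensen's inequality and $k\ge2$ give $v^*>v_0$. The number $v^*$ is the best long-run reward in the tree [Biggins, 1976].

| Range | $\lambda(\alpha)$ | $\mu(\alpha)$ | $s(\alpha)=2\alpha-1-\lambda(\alpha)$ |
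|---|---|---|---|
| $16/25\le\alpha\le10/13$ | $(9-11\alpha)/7$ | $(10-13\alpha)/7$ | $(25\alpha-16)/7$ |
| $10/13\le\alpha\le5/6$ | $(5-6\alpha)/5$ | $0$ | $(16\alpha-10)/5$ |
| $5/6\le\alpha<1$ | $0$ | $0$ | $2\alpha-1$ |

Table 1: The exponents in the three phases of learning.

**Theorem 2** *Suppose that fewer than $b$ entries of $u$ are maximal. Let $T=\lfloor n^\alpha\rfloor$ with $16/25<\alpha<1$, and let $\tau>0$.*

*(a) For every agent, whp, $U_T\le v^*-(\beta-\tau)/(s(\alpha)\ln n)^2$.*

*(b) There is a polynomial-time agent for which, whp, $U_T\ge v^*-(\beta+\tau)/(s(\alpha)\ln n)^2$.*

Parts (a) place no limit on computation. In parts (b), time counts arithmetic operations.

Consider the Prisoner's dilemma, in its usual units $0,1,3,5$. Here $v_0=3$, $v^*\approx4.42$ and $\beta\approx5.2$. The limiting attainable reward thus jumps from 3 to about 4.42 at $\alpha=16/25$.

### 2.1 Conventions

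We write $X\lesssim Y$ for $X\le n^{o(1)}Y$, and we ignore rounding when it affects only constants. For $\alpha$ as in Table 1, set
$$K=T^2/n,\qquad \ell=n^\lambda,\qquad d=n^\mu,\qquad r=\frac{n}{K\ell^2},\qquad J=\frac{rd}{\ell}.$$
Substitution gives
$$J\le\frac{(K\ell)^2}{n}\ \ \text{(equality if }\alpha\le\tfrac56),\qquad r\le\frac{KdT}{n}\ \ \text{(equality if }\alpha\le\tfrac{10}{13}). \tag{1}$$
It also shows that $d\le\ell$ and $1\le J\le K$, and that $T\ell/n$ and $r\ell/T$ are negative powers of $n$.

We expose $M$ as it is used. In the analysis, the *history* includes the states and the agent's past random choices. An *edge* $(q,a)$ has tail $q$ and head $qa$. It is *fresh* the first time it is played, and its head is then uniform given the history. A fresh edge is a *collision* if its head has already been visited, and a *discovery* otherwise.

Let $G$ be the graph of the edges played in the first $T$ stages. The discoveries form a tree in $G$ rooted at $q_0$.

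Cut the sequence of fresh edges after each collision, and call the pieces *excursions*. The edge played after a discovery is always fresh, so each excursion occupies consecutive stages.

We often use the following Chernoff bound. For an adapted sequence of events, the probability that their conditional probabilities sum to at most $\Lambda$, while more than $2\Lambda+\ln^2n$ of them occur, is at most $e^{-\ln^2n}$. In particular, whp there are $\lesssim1+T^2/n$ excursions.

## 3 Limits on finding short cycles

An edge closes a short cycle when its head can already reach its tail quickly. We must therefore bound the number of states that can reach a given state quickly. Ancestor counts play a similar role in query lower bounds for cycle finding [Chen *et al.*, 2020, Yoshida, 2026]. The difficulty is that the agent can enlarge these sets on purpose, by starting excursions just after useful collisions.

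**Theorem 3** *Let $16/25\le\alpha<5/6$ and $\nu<\lambda(\alpha)$. For every agent, whp, $G$ has no directed cycle of length at most $n^\nu$.*

The proof uses a classification of collisions and three lemmas.

**Definition 3** *A collision is* $x$-short *if its excursion has at most $x$ edges. It is* $x$-close *if, just before it is exposed, its head is within undirected distance $x$ of the head of an earlier collision. It is* bad *if it is $d$-short or $d$-close.*

*The* arms *of a collision consist of its head, its tail, and the $\ell$ nearest ancestors of each in the discovery tree. The* family *of a collision $f$ initially contains only $f$. A later collision joins it by landing on the arms of a current member.*

If $g$ belongs to the family of $f$, then so does the whole family of $g$.

**Lemma 4** *There is a constant $C$ such that the following hold whp.*

*(a) The number of bad collisions is $\lesssim KdT/n$.*

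*(b) The number of collisions that are both $\ell$-short and $\ell$-close is $\lesssim J$.*

*(c) Every family has at most $C$ members. In particular, at most $C$ collisions share a head.*

**Proof.** Stop the process if the number of excursions exceeds its whp bound, which is $\lesssim K$. At any moment, mark the two ends of every excursion. The explored graph is then a union of $\lesssim K$ paths between marked states, whose interior states have degree two. Hence $\lesssim Kx$ states lie within distance $x$ of a collision head. Also, $\lesssim Kx$ fresh edges are among the first $x$ edges of their excursions.

The conditional probabilities of $d$-short collisions therefore sum to $\lesssim Kd\cdot T/n$. Those of $d$-close collisions sum to $\lesssim T\cdot Kd/n$. For (b), the sum is $\lesssim K\ell\cdot K\ell/n=J$. The Chernoff bound gives (a) and (b).

A family with $i$ members gains another with probability at most $Ti(2\ell+2)/n$. Thus some family exceeds $C$ members with probability at most $T\,C!\,(T(2\ell+2)/n)^C$. This is $o(1)$ for a large constant $C$. □

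**Lemma 5** *Let $P$ be a simple directed path in $G$ of length at most $d$, whose two endpoints are heads of distinct collisions. Then some bad collision has its head on $P$.*

**Proof.** Let $f$ be the latest collision with head on $P$. No edge of $P$ is exposed after $f$. Indeed, such an edge would be a discovery, so all subsequent edges of $P$ would also be exposed after $f$. The last state of $P$ would then be discovered after $f$, although it is the head of a collision no later than $f$.

One endpoint $y$ of $P$ is the head of a collision earlier than $f$. Consider the part of $P$ between $y$ and the head of $f$. If it does not contain $f$, then $f$ is $d$-close.

Otherwise, this part runs from $y$ and ends with $f$. The state $y$ was visited before the excursion of $f$ began. Until $f$ is exposed, each state discovered in that excursion has only one incoming edge. So $P$ contains the entire excursion, and $f$ is $d$-short. □

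**Lemma 6** *Under the conclusions of Lemma 4, every state $v$ can be reached in $G$ within $\ell$ steps from only $\lesssim r\ell$ states.*

**Proof.** Let $B$ be a tree of shortest paths from these states to $v$, and let $c$ be the number of collisions in $B$. Deleting the collisions splits $B$ into $c+1$ directed paths, which we call *strands*. Each strand has at most $\ell+1$ states, so it suffices to prove $c\lesssim r$.

The *root strand* ends at $v$. Every other strand ends at the tail of a collision $f$ of $B$, and the collisions of $B$ that land on it are the *children* of $f$. In this proof, *short* and *close* refer to the scale $\ell$, and *long* means not short. We use two observations.

1. Among the collisions that land on one strand, all but the earliest are close. This holds because the discovery path between two visited states has already been exposed.
2. Every child of a long collision $f$ is close and belongs to the family of $f$. This holds because the strand ending at the tail of $f$ lies among the last $\ell$ states discovered in its excursion, and any other collision landing there is later than $f$.

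Call a collision of $B$ *essential* if it is short or has a short descendant.

*Only $\lesssim J$ essential collisions are close.* Lemma 4(b) counts the short ones. Given a long essential collision $f$, follow a line of descendants to the first short one, $g$. By Observation 2, $g$ is close, and the whole line lies in the family of $f$. Thus $f$ is within $C$ generations of a collision that is both short and close. There are $\lesssim J$ such $f$.

*All collisions are associated with $\lesssim J$ paths.* Call a strand *essential* if it is the root strand or ends at the tail of an essential collision. Call an essential strand *plain* if it receives exactly one essential collision, and that collision is not close.

The essential strands form a rooted tree. By Observation 1, its number of leaves is at most one plus the number of close essential collisions. Every essential strand that is not plain is a leaf or receives a close essential collision. Hence there are $\lesssim J$ of them.

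Let $B^*$ be the union of these strands and their paths to $v$. It splits into $\lesssim J$ disjoint directed paths of length at most $\ell$. It contains every essential collision.

If a plain strand receives the essential collision $f$, then $B^*$ contains the strand from the head of $f$ onward. A collision that lands further upstream is later than $f$, by Observation 1, and so belongs to the family of $f$. An inessential collision and all its descendants are long, so those descendants belong to its family.

It follows that every collision of $B$ belongs to the family of a collision with head in $B^*$. If $c^*$ is the number of collisions with heads in $B^*$, then $c\le Cc^*$.

*Counting the collisions on these paths.* We have $c^*\le C|B^*|\lesssim J\ell$. If $\alpha\ge10/13$, then $d=1$ and $J\ell=r$, as required.

Otherwise, cut $B^*$ into $\lesssim J\ell/d=r$ disjoint paths with at most $d$ states each. On each piece, the collisions that are not bad have distinct heads. By Lemma 5, the closed interval between two consecutive such heads contains the head of a bad collision. Each bad collision serves at most two intervals. Lemma 4(a) and (1) now give $c^*\lesssim r+KdT/n\lesssim r$. □

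**Proof of Theorem 3.** We may assume $\nu>0$. Put $x=\lfloor n^\nu\rfloor$. A fresh edge closes a cycle of length at most $x$ only if its head can reach its tail within $x-1$ steps.

If the edge is not among the first $x$ of its excursion, there are only $x$ such heads. There are $\lesssim Kx$ other fresh edges, and each has $\lesssim r\ell$ such heads by Lemma 6. Stop the process if either bound fails, which whp does not happen. The conditional probabilities of closing a cycle sum to
$$\lesssim\frac{Tx}{n}+\frac{Kx\,r\ell}{n}=\frac{Tx}{n}+\frac{x}{\ell}.$$
Both terms are negative powers of $n$. □

## 4 Estimating rewards in the tree

This section uses the assumption of Theorem 2. The rewards in the tree form a branching random walk. Following it at speed $v^*-\varepsilon$ costs about $\exp\sqrt{\beta/\varepsilon}$ search steps per move. This phenomenon is known from the work of Brunet and Derrida [1997], Aldous [1998], Pemantle [2009], Bérard and Gouéré [2010], and Gantert *et al.* [2011]. We prove the versions that we need, using the sine functions and moment methods of that literature.

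Fix a constant $z>0$ and let $\varepsilon=\beta/(z\ln n)^2$. The *gain* of a path is the sum of $u-v^*+\varepsilon$ over its edges. For large $n$, each summand lies in $[-1,1]$.

The analytic function $\psi(\zeta)/\zeta-v^*$ has a double zero at $\theta$. Near $\theta$ it equals $\chi(\zeta)^2$, where $\chi'(\theta)=\sigma/\sqrt{2\theta}$. Put $\theta'+i\omega=\chi^{-1}(i\sqrt\varepsilon)$ and $h=\pi/\omega$. Then
$$\theta'=\theta+O(\varepsilon),\qquad \omega=\sqrt{2\theta\varepsilon}/\sigma+O(\varepsilon),\qquad \theta h=z\ln n+O(1).$$
The number $\zeta=\theta'+i\omega$ solves $\psi(\zeta)=\zeta(v^*-\varepsilon)$. Taking imaginary parts, the function $f(x)=e^{\theta'x}\sin\omega x$ satisfies
$$\frac1b\sum_{a,o}f\big(x+u(a,o)-v^*+\varepsilon\big)=f(x). \tag{2}$$
Let $h'=h-\sqrt h-2$ and $L=\lceil(\ln n)^{13/4}\rceil$.

**Definition 4** *A path is a* climb *if its gain exceeds $h'$ and every proper prefix has gain in $[0,h']$. It is* flat *if its gain is at least $-1$ and no subpath has gain above $h'$. It is* confined *if every prefix has gain in $(1-h,1)$.*

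A shortest subpath with gain above $h'$ is always a climb.

**Lemma 7** *The following hold for paths from the root of the tree.*

*(a) The expected number of climbs is $\lesssim n^{-z}$.*

*(b) The expected number of flat paths of any given length is $\lesssim1$.*

*(c) The expected number of confined paths of length at most $L$ is $\lesssim n^z$.*

*(d) A confined path of length $L$ exists with probability at least $n^{-o(1)}$.*

**Proof.** Put $c=\sqrt h$. To a path with gain $S$ and minimal prefix gain $I\le0$, assign the weight
$$\Psi=e^{\theta'S+2I/c}\sin\omega(S-I+c).$$
Stop extending a path once $S-I>h'$. The sine is always at least $\sin\omega$.

If $I$ were held fixed, then by (2) extending a path by all letters would preserve the expected total weight. Updating $I$ can only reduce the weight. Indeed, if the new gain is $I-t$ with $0<t\le1$, then
$$\sin\omega(c-t)\ge(1-t/c)\sin\omega c\ge e^{-2t/c}\sin\omega c.$$
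So in every generation, the expected total weight of the stopped and unstopped paths is at most 1. A climb is stopped and has weight at least $e^{\theta'h'}\sin\omega$. A flat path is unstopped and has weight at least $e^{-O(\sqrt h)}$. This proves (a) and (b).

Next, let $\xi$ take the value $u(a,o)-v^*$ with weight $e^{\theta(u(a,o)-v^*)}/b$ for each pair $(a,o)$. The weights sum to 1, and $\xi$ has mean 0 and variance $\sigma^2$. Put
$$\phi(x)=\cos\big((1-h^{-1/2})\,\omega\,(x-h/2)\big).$$
On $[-1,h+1]$ we have $\phi=\Omega(h^{-1/2})$. Since $\theta\varepsilon-\sigma^2\omega^2/2=O(h^{-3})$, Taylor's theorem gives
$$e^{\theta\varepsilon}\,\mathbb E\,\phi(x+\xi+\varepsilon)\le\big(1+O(h^{-5/2})\big)\phi(x)\qquad(0<x<h).$$
Iterate this inequality, and note that $Lh^{-5/2}=o(\ln n)$. Uniformly in $x\in(0,h)$ and $j\le L$, we get
$$\mathbb E\sum e^{\theta S}\lesssim1, \tag{3}$$
where the sum is over the paths of length $j$ along which $x+S$ stays in $(0,h)$. Taking $x=h-1$ proves (c).

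Finally, let $W=\sum e^{\theta S}$, summed over the confined paths of length $L$. The function $f$ is nonpositive on $[-1,0]\cup[h,h+1]$. Hence (2) gives $\mathbb E\sum f(h-1+S)\ge f(h-1)$ over these paths. Since $|\theta'-\theta|h=o(1)$, it follows that $\mathbb EW\ge\frac12\sin\omega$.

To bound $\mathbb EW^2$, group pairs of paths by their longest common prefix. Condition on the outputs along that prefix, including its last state. Two different child subtrees are then independent. By (3), a prefix of gain $S<1$ contributes $\lesssim e^{2\theta S}\lesssim e^{\theta S}$. Summing over prefixes with (3) gives $\mathbb EW^2\lesssim1$. Now (d) follows from $\Pr(W>0)\ge(\mathbb EW)^2/\mathbb EW^2$. □

## 5 Bounding the performance of every agent

Call an edge of $G$ an *entry* if it is a collision or the first edge of an excursion. A *run* is a path without entries. Its edges are consecutive discoveries of one excursion, and each was first played before the output at its tail was known.

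Let $V_H(q)$ be the best discounted reward obtainable in $H$ stages from $q$, with the same normalization as $V$. Thus $V-\gamma^H\le V_H\le V$. Put $D_0=\lceil\ln^2n\rceil$.

**Lemma 8** *Fix $\alpha<1$, $\eta>0$ and $H$. Whp, every run of $D_0$ edges has mean reward at most $v_0+\eta$, and the mean of $V_H$ over its tails is at least $v_\gamma-\gamma^H-\eta$.*

**Proof.** Condition on the history at the moment a state is discovered. Generate the outputs of the next $D_0$ stages from an independent copy of the tree, for as long as no collision occurs. After a collision, extend the path in the tree by a fixed letter.

The letter chosen at depth $j$ is independent of the tree outputs at depths $j$ and above. Its reward therefore has conditional mean at most $v_0$. The tree value $V_H$ at the $j$-th node has mean at least $v_\gamma-\gamma^H$, given the outputs at smaller depths, and it is determined by the next $H$ levels. Apply Azuma's inequality to the rewards, and to the values in each residue class modulo $H$. Both assertions hold in the tree, with $\eta/2$ in place of $\eta$, except with probability $e^{-\Omega(D_0)}$.

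If all $D_0$ edges are discoveries, expose the depth-$H$ neighborhoods of their tails in $M$. Use the tree outputs at new states, and abandon a branch when it meets a state seen before. There are $O(D_0)$ exposures, and each meets such a state with probability $O(T/n)$. With probability $1-n^{-2}$, only a bounded number do so. Each of these affects $V_H$ at no more than $H$ tails.

A union bound over the starting state completes the proof. □

**Proof of Theorem 1(a).** Choose $\nu$ with
$$\max(0,2\alpha-1)<\nu<\min(\alpha,7/25).$$
Since $\lambda(16/25)=7/25$, Theorem 3, applied to the first $n^{16/25}$ stages, excludes cycles of length at most $n^\nu$.

Cut the play into windows of $\lfloor n^\nu\rfloor$ stages. No edge repeats within a window, so each window contains $\lesssim1+n^{2\alpha-1}$ entries. All but an $o(1)$ fraction of the window can therefore be covered by disjoint runs of length $D_0$.

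By Lemma 8, $U_T\le v_0+\eta+o(1)$, and the average of $V(q_t)$ is at least $v_\gamma-\gamma^H-\eta-o(1)$. Moreover,
$$\mathrm{Loss}_T=\frac1T\sum_{t<T}V(q_t)-U_T+O(1/T).$$
The constants $\eta$ and $H$ are arbitrary. □

Above the threshold, we count the states at which unusually profitable paths begin, as Pemantle [2009] does in a tree. Here the count must be charged to the $K$ excursions, rather than to the $T$ stages. The next lemma transfers the tree estimates to states that the agent reaches adaptively.

**Lemma 9** *Fix a property of sequences of joint moves. Let $Z(x)$ be the number of simple paths from $x$ in $M$ with this property. Let $x$ be $q_0$, or the head of a fresh edge selected on the basis of the history before its exposure. Then $\mathbb EZ(x)$ is at most the corresponding expectation in the tree.*

**Proof.** For a fixed state, the claim holds because the outputs on a simple path are independent and uniform.

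Let $e$ be the selected edge; if no edge is selected, the count is zero. Obtain $M'$ from $M$ by drawing the head of $e$ again. Then $M'$, together with the history before $e$, has the same distribution as $M$ with that history. The original head $x$ is uniform and independent of both. A simple path from $x$ in $M$ cannot use $e$, so it is also a simple path in $M'$. □

**Proof of Theorem 2(a).** Fix a small $\eta>0$, and apply Section 4 with $z=s(\alpha)+\eta$. It suffices to prove that whp $U_T<v^*-(1-\eta)\varepsilon$.

Put $D=\lceil\ln^5n\rceil$. Call a state $x$ *eligible* if $G$ contains both of the following:

- an entry $e$, followed by a possibly empty run of at most $D^2$ edges that ends at $x$;
- a simple climb from $x$ that avoids $e$.

*There are few eligible states.* Suppose first that $e$ is a discovery. Then $x$ is the head of one of the first $D^2+1$ edges of an excursion. Whp there are at most $K\ln n$ excursions. By Lemmas 7(a) and 9, the first $K\ln n$ excursions give $\lesssim Kn^{-z}$ such states in expectation.

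Suppose instead that $e$ is a collision. Then $x$ was visited before $e$ was exposed, and $e$ lands on $x$ or on one of its $D^2$ nearest ancestors in the discovery tree. Fix the index of $e$ among the fresh edges. Specify $x$ as $q_0$ or as the head of an earlier fresh edge with a fixed index.

Draw the head of $e$ again, as in Lemma 9. A climb that avoids $e$ survives in $M'$, and the probability that $M'$ has a simple climb from $x$ is $\lesssim n^{-z}$. Given $M'$ and the earlier history, the original head has the required position with probability at most $(D^2+1)/n$. Summing over the $O(T^2)$ pairs of indices again gives $\lesssim Kn^{-z}$.

Since $Kn^{-z}=n^{\lambda-\eta}$, whp there are fewer than $n^{\lambda-\eta/2}$ eligible states.

*No short flat path is closed into a cycle.* Consider the simple flat paths of length at most $D^2$ that start at visited states. By Lemmas 7(b) and 9, their expected number is $\lesssim T$. Once such a path is exposed, at most $k$ fresh edges can leave its end, and each returns to its start with probability $1/n$. Whp none does.

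*A high reward requires many eligible states.* Assume these two conclusions, Lemma 8, and Theorem 3 when $\lambda>0$. Suppose that the play has gain at least $\eta\varepsilon T$. Decompose it into simple cycles and one simple path. Either some cycle has mean gain at least $\eta\varepsilon/2$, or the path has total gain at least $\eta\varepsilon T/2$.

Let $m$ be the length of this cycle or path. In both cases its mean gain is at least $\eta\varepsilon/2$, and $m\ge n^{\lambda-\eta/4}$. In the case of a cycle, delete its last exposed edge, which is a collision. Call the resulting simple path $P$.

If $m<D^2$, then $P$ comes from a cycle, and its gain is at least $-1$. It is not flat, so it contains a climb. The start of this climb is eligible.

If $m\ge D^2$, cut $P$ into blocks of $D$ edges. At least $\eta\varepsilon m/(12D)$ blocks have gain at least $\eta\varepsilon D/4=\Omega(\ln^3n)$. By Lemma 8 and $v_0<v^*$, every run has gain at most $D_0$. Each of these blocks therefore contains an entry, and after its first entry it contains a climb. The starts of these climbs are distinct eligible states.

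In both cases there are at least $mn^{-o(1)}>n^{\lambda-\eta/2}$ eligible states, a contradiction. □

## 6 Learning a profitable cycle

The agent builds a structure as large as Lemma 6 allows. Recognizing states by their responses is standard in automata inference [Rivest and Schapire, 1993, Freund *et al.*, 1993]. Running into stored chains of a random map goes back to Hellman [1980], and the pairwise merging in Section 6.3 adapts the diamond structure of Kelsey and Kohno [2006]. Those two constructions evaluate the map at arbitrary points. Our agent has to walk to every state that it uses.

Fix $16/25<\alpha<1$ and a small $\eta>0$. Put $\alpha_0=\alpha-3\eta$ and $T_0=n^{\alpha_0}$. **In this section, $K,\ell,d,r,J$ are the parameters of Section 2.1 for $\alpha_0$.** Let
$$E=n^{\alpha-\eta},\qquad R=\Big\lfloor\frac{n}{20E}\Big\rfloor,\qquad m=\ell n^\eta,\qquad w=4\lceil(\ln n)^{9/8}\rceil.$$
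Choose $\eta$ so small that $\alpha_0>16/25$ and $m/R$ is at most a negative power of $n$.

All learning takes place within the first $E$ stages. Each procedure has a limit on its number of trials, and the agent gives up if a required success does not occur within that limit.

The agent first learns to return to a home state. A *trip* consists of such a return, followed by a word of length $\lesssim m$. An *address* of a state is a word that leads to it from home.

**Theorem 10** *Whp, the agent can do the following within $E$ stages. It finds a state $y$ with an address of length $\lesssim\ell$. It then makes any $Kn^{3\eta}$ trips and chooses any word $x$ of length $O(m)$. Finally, it finds a word $x'$ of length $\lesssim\ell$ such that $yxx'=y$.*

```
Algorithm: Learn-Cycle
  Collect landmarks with routes to a home state.          {6.2}
  Record a reservoir of long paths.                       {6.3}
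  Build J funnels, each joining ℓ/d reservoir segments.   {6.3}
  Merge them into one funnel, with tip y.                 {6.3}
  Search for a profitable word x starting at y.           {6.4}
  Find a short word x' from yx, through the funnel, to y. {6.3}
  Go to y and repeat xx' for the rest of the game.
```

Figure 1: The learning agent.

### 6.1 Recognizing states

Fix a move $a_0$. The *signature* of a state is the string of $w$ outputs observed when $a_0^w$ is played from it. A signature is a *landmark* if its second half has no period of length at most $w/4$.

Part (a) of the next lemma is related to results of Addario-Berry *et al.* [2020]. Its proof uses the method of several independent walks [Bordenave *et al.*, 2018].

**Lemma 11** *Whp, $M$ has the following properties.*

*(a) For all $p,q$, at most a fraction $n^{-1+\eta/4}$ of the words of length $w$ lead from $p$ to $q$.*

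*(b) If $p$ and $q$ have the same signature and it is a landmark, then $pa_0^w=qa_0^w$.*

*(c) If $q,qa_0,\dots,qa_0^{w-1}$ are distinct, then the signature of $q$ is a landmark.*

**Proof.** Put $j=\lceil12/\eta\rceil$. For fixed $i$, the expected number of sets of $i$ states that are closed under all transitions is at most $\binom ni(i/n)^{ki}=o(1)$. So whp no nonempty closed set has at most $2j$ states.

Fix $p$, and expose the paths of $j$ independent random words of length $w$ from $p$. Suppose they all end at the same state. Then either at least $j-1$ collisions occur, or some word uses no fresh edge while fewer than $j-1$ collisions have occurred. The first event has probability $\lesssim n^{1-j}$.

In the second event, the exposed graph is a tree with at most $j$ leaves, plus fewer than $j$ edges. Fewer than $2j$ of its states have all their edges exposed. In the absence of a small closed set, from every state some word of length at most $2j$ uses an unexposed edge. A random word therefore avoids all unexposed edges with probability $e^{-\Omega(w)}$.

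Write $P(p,q)$ for the fraction in (a). On the event that there is no small closed set, $\sum_qP(p,q)^j$ thus has expectation $\lesssim n^{1-j}$. Markov's inequality and a union bound over $p$ bound the remaining failure probability of (a) by $n^{2-j\eta/4+o(1)}=o(1)$.

For (b), condition on the transitions. If the signature of $q$ is a landmark, then the first $w/4$ states of its $a_0$-orbit are distinct. If $pa_0^w\ne qa_0^w$, then $pa_0^i\ne qa_0^i$ for all $i\le w$. Equality of the two signatures then imposes at least $w/8$ independent equalities on the outputs. Its probability is at most $2^{-w/8}$.

For (c), each possible period imposes at least $w/4$ independent equalities. Union bounds complete both parts. □

The agent *sees* a landmark when its last $w$ moves were $a_0$ and the corresponding outputs form that landmark. By (b), the landmark determines the current state, which we call its *end*. A *route* from a landmark is a word to be played from its end.

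We do not condition on Lemma 11. Instead, we stop the analysis when the history becomes incompatible with its conclusions, and count all later trials as successes. Whp this never happens, and fresh edges remain uniform.

A *shot of length $x$* consists of a uniformly random word of length $w$, followed by $a_0^{x+w}$.

**Lemma 12** *Consider a shot of length $1\le x\le R$ within the first $E$ stages. The following hold conditionally on the history.*

*(a) With probability at least $1/2$, the state at the end of the random word and all later states of the shot are newly discovered. In that case the agent sees $x$ consecutive new landmarks.*

*(b) If $\Sigma$ is a set of landmarks seen earlier, the agent sees a member of $\Sigma$ with probability at least $x|\Sigma|/(2n)$.*

**Proof.** By Lemma 11(a), at most a fraction $En^{-1+\eta/4}\le1/4$ of the random words stay on exposed edges. The probability of a collision during the shot is at most $3RE/n\le3/20$. Once a fresh edge is used, all states are new until a collision occurs. This gives the probability in (a). The signatures are landmarks by Lemma 11(c), and they are new because their ends are new.

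For (b), choose for each member of $\Sigma$ a visited state with that signature. These states are distinct. For each $i\le x$, with probability at least $1/2$ the $i$-th move after the random word is fresh and no collision precedes it in the shot. Its head is then a chosen state with probability $|\Sigma|/n$. These events are disjoint for different $i$, and in each of them the next $w$ moves show the landmark. □

### 6.2 Returning without a reset

**Lemma 13** *Whp, after at most $E/3$ stages the agent has a home state and a procedure that returns to it in $\lesssim R$ stages. Whp, all uses of the procedure within the first $E$ stages succeed.*

**Proof.** Put $g=\lceil\ln^3n\rceil$. All shots in this proof have length $R$. By Lemma 12(a), $g$ consecutive shots give at least $gR/4$ new landmarks, except with probability $e^{-\Omega(g)}$.

Fire $g$ shots, and declare the resulting state to be home. Let $\Sigma$ be the set of landmarks seen. The recorded moves give each of them a route home.

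Next perform $\lceil\log_2n\rceil$ epochs. An epoch consists of $\lfloor E/(20gR\log_2n)\rfloor$ rounds, and a round consists of $2g$ shots. A round succeeds if its second half sees a member of $\Sigma$. The new landmarks of its first half then have routes home: repeat the recorded moves up to the sighting, and continue along the known route. Add these landmarks to $\Sigma$ at the end of the epoch.

Suppose that $gR/4\le|\Sigma|\le n/(gR)$. By Lemma 12(b), each round succeeds with conditional probability at least $gR|\Sigma|/(4n)$. Over an epoch, these bounds sum to
$$\Omega\Big(\frac{|\Sigma|}{R\ln n}\Big)=\Omega(\ln^2n).$$
Except with probability $e^{-\Omega(\ln^2n)}$, the epoch adds $\Omega(g|\Sigma|/\ln n)\ge|\Sigma|$ landmarks.

At the end, therefore, $|\Sigma|\ge n/(gR)$. Every route has length $O(gR\ln n)$, and at most $E/3$ stages have been used.

To return home, fire shots until a member of $\Sigma$ is seen, and follow its route. Each shot succeeds with conditional probability at least $1/(2g)$. A limit of $g^2$ shots gives failure probability at most $e^{-g/2}$. □

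### 6.3 Building a funnel

A *funnel* consists of a set of landmarks, a *tip* with a known address, and a known route from each landmark to the tip. A shot from a tip costs one trip. When a shot has success probability $\Omega(p)$, we allow $\lceil p^{-1}\ln^2n\rceil$ attempts. Whp all the resulting searches succeed.

**Proof of Theorem 10.** Begin with Lemma 13.

*The reservoir.* Fire $\lfloor E/(9R)\rfloor$ shots of length $R$. This takes at most $E/3$ stages. Select disjoint *segments*, each consisting of $2\ell$ consecutive new landmarks. By Lemma 12(a), whp their second halves contain $\Omega(E)$ landmarks in total. We will use only $O(r)$ segments. Since $r\ell=o(T_0)$, the second halves of the unused segments always contain at least $T_0$ landmarks.

*Small funnels.* Start with an empty funnel whose tip is home. Fire shots of length $d$ from the tip until one sees a landmark in the second half of an unused segment. Make the end of that landmark the new tip, and mark the segment as used.

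The old routes extend to the new tip through the successful shot. The $\ell$ landmarks in the first half of the segment also lead to it, by at most $2\ell$ moves $a_0$. Add them to the funnel.

Repeat this step $\ell/d$ times. The funnel then has $\ell^2/d$ landmarks, and its routes and address have length $O(\ell w)$. Build $J$ funnels in this way. There are $J\ell/d=r$ steps in all, and each shot succeeds with probability at least $dT_0/(2n)$. By (1), the number of trips is $\lesssim rn/(dT_0)\le K$.

*Merging.* Suppose that $j\ge2$ funnels remain. Call $\lceil j/3\rceil$ of them senders and the others receivers.

From each receiver's tip, fire $\lceil K\ln^2n/j\rceil$ shots of length $\ell$. Since $j\le K$, Lemma 12(a) shows that whp each receiver obtains at least $K\ell/j$ new landmarks.

Each sender in turn fires shots of length $\ell$ from its tip, until it sees one of these landmarks belonging to an unmatched receiver. Both tips now have known routes to the end of that landmark. Merge the two funnels, with this end as the tip.

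At least $j-2\lceil j/3\rceil+1\ge j/6$ receivers are unmatched at each turn. Each shot therefore succeeds with probability at least $K\ell^2/(12n)=1/(12r)$. The whole level takes $\lesssim K+Jr$ trips, and $Jr\le K$ by (1).

After $O(\ln n)$ levels, one funnel remains. It has $J\ell^2/d=r\ell$ landmarks, and its routes and address have length $\lesssim\ell$. Let $y$ be its tip.

*Closing the cycle.* Once $x$ has been chosen, fire shots of length $\ell$ from $yx$. Each sees a landmark of the funnel with conditional probability at least $r\ell^2/(2n)=1/(2K)$. After $\lesssim K$ trips, the successful prefix and the stored route give $x'$.

Each trip takes $\lesssim R$ stages, and $KR=O(En^{-4\eta})$. All the trips together take $\lesssim En^{-\eta}$ stages. The total is therefore below $E$. □

### 6.4 Choosing the word

The agent repeats $xx'$ from $y$ forever, with $|x|\ge m$. Learning occupies a fraction $n^{-\eta}$ of the first $T$ stages. The copies of $x'$ and the last incomplete repetition occupy a fraction $\lesssim n^{-\eta}$. It remains to choose $x$.

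**Proof of Theorem 1(b).** Let $H=\lceil\ln\ln n\rceil$. Build $x$ one letter at a time. At each step, test all $k^H$ continuations of length $H$, and append the first letter of one with the greatest discounted reward. A word of length $m$ takes $mk^H\lesssim Kn^\eta$ trips, since $\ell\le K$.

Define
$$\Delta_t=V(q_t)-(1-\gamma)u_t-\gamma V(q_{t+1})\in[0,1].$$
Whenever the agent plays a letter of $x$ on the cycle, $\Delta_t\le\gamma^H$. Hence the average of $\Delta_t$ is $o(1)$. The loss at stage $t$ equals $\sum_j\gamma^j\Delta_{t+j}$, so $\mathrm{Loss}_T=o(1)$. All the procedures take polynomial time. □

**Proof of Theorem 2(b).** Apply Section 4 with $z=s(\alpha_0)$, so that $n^z=K/\ell$. Build $x$ from $\lceil m/L\rceil$ blocks of length $w+L$. For each block, make up to $n^{\eta/8}$ attempts of the following kind.

1. From the end of the word built so far, follow a random word of length $w$ to a state $p$.
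2. Enumerate the confined paths from $p$ of length at most $L$, using one trip per path. Abort the attempt if their number exceeds $n^{z+\eta}$.
3. If a confined path of length $L$ is found, append the random word and that path.

If all attempts fail, append an arbitrary block. The number of trips is
$$\lesssim m\,n^{\eta/8}\,n^{z+\eta}=Kn^{17\eta/8},$$
which Theorem 10 allows.

*Aborted attempts are rare.* Fix a state $p$. Consider the confined paths from $p$, of length at most $L$, whose edges have distinct tails. By Lemma 7(c), their expected number is $\lesssim n^z$.

Any other confined path has a prefix of this kind that ends at one of its own tails. Given the tails and their outputs, the last edge returns in this way with probability at most $L/n$. So another confined path exists with probability $\lesssim n^{z-1}$.

Thus $p$ causes an abort with probability $\lesssim n^{-\eta}$, and whp at most $n^{1-\eta/2}$ states do so. For such an automaton, Lemma 11(a) shows that each attempt aborts with probability at most $n^{-\eta/4}$. A block contains an aborted attempt with probability at most $n^{-\eta/8}$.

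*A suitable path exists sufficiently often.* By Lemma 12(a), with conditional probability at least $1/2$ the state $p$ has just been discovered. Condition on the history at that moment.

For the analysis, expose the confined paths from $p$ breadth first. Discard a path when it meets a state seen before, and stop after $E$ new states. Each exposure meets an old state with probability at most $2E/n$. We can therefore couple this exploration with the tree so that only marked edges are discarded, where the edges are marked independently with probability $2E/n$.

By Lemma 7(c) and (d), a confined path of length $L$ exists in $M$ with conditional probability at least
$$n^{-o(1)}\Big(1-\frac{2LE}{n}\Big)-\frac{n^{z+o(1)}}{E}=n^{-o(1)}.$$
A completed enumeration finds such a path whenever one exists. So the probability that all attempts of a block finish without finding one is at most $\exp(-n^{\eta/8-o(1)})$.

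*The resulting reward.* By Markov's inequality, whp at most a fraction $n^{-\eta/16}$ of the blocks fail. Every other block earns at least $(v^*-\varepsilon)L-h$ in $L+w$ stages. Since
$$\frac{w+h}{L}=O\big((\ln n)^{-17/8}\big)=o(\varepsilon),$$
we obtain
$$U_T\ge v^*-\frac{\beta+o(1)}{(s(\alpha-3\eta)\ln n)^2}.$$
The function $s$ is continuous, so a sufficiently small $\eta$ proves the theorem. □

## 7 Conclusions

This work gives matching upper and lower bounds for the random-opponent experiment of Carmel and Markovitch [1998]. Adaptation has no asymptotic benefit below the exponent $16/25$. Above it, an agent can play an almost optimal discounted response, and its best average reward follows a curve with further transitions at $10/13$ and $5/6$. None of these exponents depends on the number of moves.

The optimal agent never learns a complete model. It stores landmarks and routes for a vanishing part of the opponent, and keeps the game inside that part. By contrast, Lemma 11(a) shows that $n^{1-o(1)}$ states are reachable, so merely visiting the whole opponent takes nearly linear time.

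The value $v^*$ need not equal the limit-of-the-means value of the particular automaton. A random opponent may contain an exceptional short cycle, such as a self-loop with maximal reward. Theorem 2(a) shows that whp no agent profits from such a cycle within $n^\alpha$ stages when $\alpha<1$. As $\alpha$ approaches 1, the gap below $v^*$ approaches $\beta/\ln^2n$. A correction of the same form appears for optimal mean cycles in randomly weighted complete graphs [Ding *et al.*, 2015].

The results are asymptotic, and the factors $n^{o(1)}$ are significant for small automata. They leave open the behavior within such factors of the threshold. Another open question is the corresponding threshold when the opponent's transitions are noisy, so that stored routes become unreliable.
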